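\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\operatorname{gap}}

\newtheorem{Ass}{Assumptions}
\newtheorem{Rem}{Remark}
\newtheorem{Pro}{Problem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\begin{document}
\title{Finite Horizon Impulse Control of Stochastic Functional Differential
Equations and the Smoothness of the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
J\"onsson and Perninge solved a non-Markovian impulse control problem in which
impulses do not enlarge large states, size being measured in the Euclidean norm.
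We determine which norms on $\R^d$, $d\ge2$, can take its place. Consider
Lipschitz path dependent coefficients, continuous impulse maps, and continuous
rewards and costs of polynomial growth, with costs bounded away from zero. All
such problems have a finite value and an optimal control if and only if the
modulus of smoothness of the norm satisfies $\rho(t)=o(t^2\log(1/t))$. Their
moments are all bounded uniformly in the control if and only if
$\rho(t)=O(t^2)$. If rewards and costs grow linearly and the volatility can grow
with the state only after a delay $\delta$, the threshold on the horizon $T$ is
$\rho(t)=o(t^{2n/(n+2)})$, where $n=\lceil T/\delta\rceil$. For the $r$-norms the
counterexamples use one non-expansive impulse map, so the original existence
result carries over exactly when $2\le r<\infty$.
\end{abstract}

\section{Introduction}
In an impulse control problem a random system is left to itself except at
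stopping times $\tau_1\le\tau_2\le\dots$, at which the controller applies
impulses $\xi_1,\xi_2,\dots$ and pays for each of them. In the model of
J\"onsson and Perninge \cite{JP}, a control $\nu=(\tau_i,\xi_i)_{i\ge1}$ produces
the state
\begin{equation}
\begin{aligned}
&dX^\nu_t=a(t,X^\nu)dt+b(t,X^\nu)dB_t,\qquad \tau_i<t<\tau_{i+1},\\
&X^\nu_{\tau_i}=\Gamma(Z_i,\xi_i),
\end{aligned}
\end{equation}
where $Z_i$ is the state just before the $i$th impulse and $a,b$ may depend on
the whole past. The aim is to maximise
\begin{equation}
J(\nu)=\E\Big[\int_0^Tf(t,X^\nu_t)dt-\sum_{\tau_i<T}\ell(Z_i,\xi_i,\tau_i)\Big].
\end{equation}
There is no limit on the number of impulses. The state is kept in check by the
condition
\begin{equation}\label{key}
\|\Gamma(x,u)\|\le K\vee\|x\|,
\end{equation}
and $\Gamma$ is also taken to be non-expansive.

The norm in \cite{JP} is the Euclidean one. In the conditions on $a,b,f,\ell$
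this choice only affects constants, but in \eqref{key} the factor in front of
$\|x\|$ has to be one. The norm that impulses respect is dictated by the model.
Transfers between accounts respect the $1$-norm, for instance, and copying one
coordinate onto another respects the maximum norm. This leads to two questions.
\begin{itemize}
\item For which norms does \eqref{key} bound the moments of the state uniformly
in the control?
\item For which norms does it guarantee a finite value and an optimal control?
\end{itemize}
We answer both, and the answers are different.

\subsection{A brief summary of earlier work}
The Markovian theory goes back to the quasi-variational inequalities of
Bensoussan and Lions \cite{BL}. A general verification result is due to Belak,
Christensen and Seifried \cite{BCS}. Without the Markov property, interconnected
Snell envelopes were used for switching by Djehiche, Hamad\`ene and Popier
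\cite{DHP} and for additive impulses by Djehiche, Hamad\`ene and Hdhiri
\cite{DHH}. Controls that enter path dependent coefficients were treated in
\cite{P1} and \cite{JP}.

Perninge has extended this line of work to L\'evy noise and an infinite horizon
\cite{P2}, to robust problems \cite{P3} and to non-linear expectations \cite{P4}.
Like \cite{JP}, these papers rest on bounds that are uniform over all controls.
The reward is bounded in $L^2$ in \cite[Definition 2.3]{P2}, the value processes
are bounded in $\mathcal S^2$ in \cite[Definition 2.3]{P3}, and the data are
bounded in \cite{P4}.

That the growth of a martingale is governed by the modulus of smoothness of the
norm is classical, see Pisier \cite{Pi}. In a fixed finite dimension the norm
only affects the constants in such inequalities. It plays a larger part when the
noise alternates with maps that are contractive or non-expansive in that norm.
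This situation was studied in stochastic approximation by Chen, Maguluri,
Shakkottai and Shanmugam \cite{CMSS} and by Bravo and Cominetti \cite{BC}. The
idea of using a smoothed squared norm as a Lyapunov function appears in
\cite{CMSS}. We know of no earlier work on the role of the norm in the existence
of optimal impulse controls.

\subsection{Our contribution and approach}
Let $\rho$ be the modulus of smoothness of a norm on $\R^d$, $d\ge2$. We keep the
Lipschitz conditions of \cite{JP} on $a,b$ and the positive lower bound on
$\ell$. The maps $\Gamma,f,\ell$ need only be continuous, with \eqref{key} for
$\Gamma$ and growth of some order $q\ge1$ for $f$ and $\ell$. For this class we
prove the following (Theorems \ref{main} and \ref{delay}).
\begin{itemize}
\item The uniform moment bound holds for all data if and only if
$\rho(t)=O(t^2)$.
\item All problems have a finite value and an optimal control if and only if
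$\rho(t)=o(t^2\log(1/t))$. If only $\rho(t)=O(t^2\log(1/t))$, this remains true on
short horizons and fails on long ones. For all other norms it fails on every
horizon.
\item If the volatility at time $s$ is linearly bounded by the path up to time
$s-\delta$, the exact condition is $\rho(t)=o(t^{2nq/(nq+2)})$, with
$n=\lceil T/\delta\rceil$.
\end{itemize}
For the $r$-norms our counterexamples satisfy every assumption of \cite{JP}, read
in that norm. For a general norm they are non-expansive in $x$ but only locally
Lipschitz in $u$. Remark \ref{open} says what is proved, and what is left open,
if one insists on the full Lipschitz condition of \cite{JP} for a general norm.

The counterexamples turn the state back to a fixed direction at $k$ equally
spaced times, without changing its norm. Each period of noise then adds a
fraction of about $\rho(k^{-1/2})$ to the norm. The state grows by a factor
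exponential in $k\rho(k^{-1/2})$ at a cost linear in $k$, and comparing the two
gives the logarithm in the threshold. To show that no control does better, we
smooth the norm at a scale adapted to the number of impulses.

Between the first two thresholds the expected running reward can be unbounded
over the controls, so the existence theorems cited above do not apply. We give a
direct existence proof, which uses no result of \cite{JP}. It also removes the
Lipschitz conditions on $\Gamma$, $f$ and $\ell$ in the Euclidean case.

Section 2 sets up the problem. Section 3 bounds the state in terms of the number
of impulses. Section 4 proves existence under a coercivity property, and
Section 5 determines the norms for which that property holds. Section 6 treats
delay equations, the $r$-norms and a family of borderline norms.

\section{Formulation, Assumptions and Auxiliary results}
Let $d\ge2$ and let $\{\F_t\}$ be the completed filtration of a $d$-dimensional
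Brownian motion $B$ on $(\Omega,\F,\PP)$. We write $|\cdot|$ for the Euclidean
norm of a vector or a matrix and put $\langle x\rangle=(1+|x|^2)^{1/2}$. The
symbol $\|\cdot\|$ stands for an arbitrary norm on $\R^d$, with unit sphere
$\Sph$. We fix $\kappa\ge1$ such that $\kappa^{-1}|x|\le\|x\|\le\kappa|x|$.
Generic positive constants are denoted by $C$ and $c$.

A control $\nu=(\tau_i,\xi_i)_{i\ge1}$ consists of a non-decreasing sequence of
stopping times in $[0,T]$ and $\F_{\tau_i}$-measurable variables $\xi_i$ with
values in a non-empty compact set $U\subset\R^m$. Its number of impulses is
$N^\nu=\#\{i:\tau_i<T\}$. Infinitely many impulses will have infinite cost, so we
work with the set $\A_f$ of controls with $N^\nu<\infty$ a.s. Those with
$N^\nu\le k$ form $\A_f^k$. The truncation $[\nu]_k\in\A_f^k$ is obtained by
setting $\tau_i=T$ for $i>k$.

Below $K\ge1$ is a constant and the initial state satisfies $\|x_0\|\le K$.

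\begin{Ass}\label{A1}
(i) The coefficients $a(t,x)\in\R^d$ and $b(t,x)\in\R^{d\times d}$ are
non-anticipative functionals of a c\`adl\`ag path $x$. They may depend on
$\omega$, and are progressively measurable along adapted c\`adl\`ag processes.
Moreover $|a(t,0)|+|b(t,0)|\le K$ and, for $t\le T$,
\begin{gather}
|a(t,x)-a(t,y)|+|b(t,x)-b(t,y)|\le K\sup_{s\le t}|x_s-y_s|,\label{lip}\\
\begin{aligned}\label{ilip}
\int_0^t|a(s,x)-a(s,y)|ds&\le K\int_0^t|x_s-y_s|ds,\\
\int_0^t|b(s,x)-b(s,y)|^2ds&\le K^2\int_0^t|x_s-y_s|^2ds.
\end{aligned}
\end{gather}
(ii) The map $\Gamma:\R^d\times U\to\R^d$ is continuous and satisfies
\eqref{key}.
\end{Ass}

\begin{Ass}\label{A2}
The functions $f$ and $\ell$ are continuous and, for some $q\ge1$,
\[
|f(t,x)|\le K(1+\|x\|^q),\qquad K^{-1}\le\ell(x,u,t)\le K(1+\|x\|^q).
\]
\end{Ass}

We say that the volatility has \emph{delay} $\delta\ge0$ if
\begin{equation}\label{D}
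|b(t,x)|\le K\Big(1+\sup_{0\le s\le t-\delta}|x_s|\Big),
\end{equation}
where the supremum is zero for $t<\delta$. For $\delta=0$ this follows from
Assumptions \ref{A1}.

Given a control, we define recursively for $j\ge0$
\begin{equation}\label{state}
X^{\nu,j}_t=x_0+\sum_{i\le j}\Delta_i\chi_{\{\tau_i\le t\}}
+\int_0^ta(s,X^{\nu,j})ds+\int_0^tb(s,X^{\nu,j})dB_s,
\end{equation}
where $Z_i=X^{\nu,i-1}_{\tau_i}$ and $\Delta_i=\Gamma(Z_i,\xi_i)-Z_i$. By
\eqref{lip}, Picard iteration gives a unique solution, cf.\
\cite[Chapter V]{Pro}. The usual Gr\"onwall estimate and induction on $j$ give
\begin{equation}\label{fixed}
\sup_\nu\E\Big[\sup_{t\le T}|X^{\nu,j}_t|^p\Big]<\infty
\qquad\text{for each fixed $j$ and $p\ge1$.}
\end{equation}
For $\nu\in\A_f$ we put $X^\nu_t=\lim_jX^{\nu,j}_t$ for $t<T$,
$X^\nu_T=X^\nu_{T-}$, and
\[
\bar X^\nu=\sup_{t\le T}\|X^\nu_t\|,\qquad
F(\nu)=\int_0^Tf(t,X^\nu_t)dt-\sum_{i\le N^\nu}\ell(Z_i,\xi_i,\tau_i).
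\]
Then $J(\nu)=\E[F(\nu)]$, which is read as $-\infty$ if the negative part of
$F(\nu)$ is not integrable.

\begin{Pro}\label{prob}
Find $\nu^*\in\A_f$ such that $J(\nu^*)=V:=\sup_{\nu\in\A_f}J(\nu)$.
\end{Pro}

\begin{Def}
Problem \ref{prob} is \emph{solvable} if $V<\infty$ and such a $\nu^*$ exists. It
is \emph{non-expansive} if $q=1$, $f$ is Lipschitz in $x$, $\ell$ is Lipschitz and
\[
\|\Gamma(x,u)-\Gamma(y,v)\|^2\le\|x-y\|^2+|u-v|^2 .
\]
\end{Def}

\begin{Rem}
The problems of \cite{JP} are the non-expansive ones for the Euclidean norm, with
$a(\cdot,0)$ and $b(\cdot,0)$ continuous. We have made explicit the bound on
these two processes, which is used in \cite[Remark 1]{JP}.
\end{Rem}

\begin{Def}
For $u\in\Sph$ and $t\ge0$ let
\[
\rho_u(t)=\max_{y\in\Sph}\frac{\|u+ty\|+\|u-ty\|}{2}-1,\qquad
\rho(t)=\max_{u\in\Sph}\rho_u(t).
\]
The function $\rho$ is the \emph{modulus of smoothness} of the norm. We put
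\[
L=\limsup_{t\downarrow0}\frac{\rho(t)}{t^2\log(1/t)}\in[0,\infty],
\]
and define $L_u$ in the same way from $\rho_u$.
\end{Def}

Both $\rho_u$ and $\rho$ are convex, non-negative, non-decreasing and bounded by
$t$. All statements about their order refer to $t\downarrow0$. We shall use two
known results.

\begin{Thm}[{\cite[Section 1.e]{LT}}]\label{LT}
Every norm in dimension at least two satisfies $\rho(t)\ge\sqrt{1+t^2}-1$, and
hence $\rho(t)\ge t^2/3$ for $t\le1$. The $r$-norm $(\sum_i|x_i|^r)^{1/r}$,
$1\le r<\infty$, satisfies $\rho(t)=O(t^{\min(r,2)})$.
\end{Thm}

\begin{Thm}[\cite{BY,CK}]\label{BDG}
There is an absolute constant $C$ such that every continuous local martingale $M$
with $M_0=0$ satisfies, for all $p\ge2$,
\[
\Big\|\sup_{s\le t}|M_s|\Big\|_{L^p}\le C\sqrt p\,\big\|[M]_t^{1/2}\big\|_{L^p}.
\]
\end{Thm}

\section{Lyapunov-type bounds on the state in terms of the number of impulses}
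The squared norm need not have a bounded Hessian, and a smoothed version of it
may increase at impulses. The first lemma balances these two effects. It rests on
the standard relation between second differences and smooth approximation, cf.\
\cite{JS}. In this section $C$ depends only on $d$, $\kappa$ and $K$.

\begin{Lem}\label{smooth}
There is $C_0=C_0(d,\kappa,K)$ with the following property. For each
$\eta\in(0,1]$ there is $\Psi\in C^\infty(\R^d)$ such that
\[
C_0^{-1}\langle x\rangle^2\le\Psi(x)\le C_0\langle x\rangle^2,\qquad
|D\Psi(x)|\le C_0\langle x\rangle,\qquad
|D^2\Psi(x)|\le C_0\frac{\rho(\eta)}{\eta^2},
\]
and $\Psi(y)\le e^{C_0\rho(\eta)}\Psi(x)$ whenever $\|y\|\le K\vee\|x\|$.
\end{Lem}
\begin{proof}
Let $g(x)=1+((\|x\|-K)^+)^2$. This function is convex and comparable to
$\langle x\rangle^2$, and $g(y)\le g(x)$ whenever $\|y\|\le K\vee\|x\|$. The
derivative of $r\mapsto((r-K)^+)^2$ is $2$-Lipschitz. Hence, for
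$\|h\|\le\eta(K\vee\|x\|)$,
\begin{equation}\label{second}
\begin{aligned}
&g(x+h)+g(x-h)-2g(x)\\
&\le2(\|x\|-K)^+\big(\|x+h\|+\|x-h\|-2\|x\|\big)+2\|h\|^2
\le C\rho(\eta)\langle x\rangle^2 .
\end{aligned}
\end{equation}
Here we used that the first term vanishes for $\|x\|\le K$ and that
$\eta^2\le3\rho(\eta)$. Let $g_x$ be an affine function supporting $g$ at $x$.
The two numbers $(g-g_x)(x\pm h)$ are non-negative and their sum is the left side
of \eqref{second}. So, for the same $h$,
\begin{equation}\label{affine}
0\le(g-g_x)(x+h)\le C\rho(\eta)\langle x\rangle^2 .
\end{equation}

Take a smooth even probability density $\varphi$ supported in
$\{|z|\le1/(2\kappa^2)\}$ and set
\[
G(x,s)=\int g(x+sz)\varphi(z)dz\quad(s>0),\qquad
\Psi(x)=G(x,\eta\langle x\rangle).
\]
Since $\langle x\rangle\le2\kappa(K\vee\|x\|)$, the estimate \eqref{affine}
applies to $h=\eta\langle x\rangle z$ for all $z$ in the support of $\varphi$.
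Integrating it gives $g\le\Psi\le(1+C\rho(\eta))g$. This proves the first and the
last assertion.

Now write $G(x,s)=\int g(y)s^{-d}\varphi((y-x)/s)dy$. Each second order partial
derivative of $G$ in $(x,s)$ then has the form
$s^{-2}\int g(x+sz)\tilde\varphi(z)dz$, where $\tilde\varphi$ is smooth, does not
depend on $g$, and vanishes outside the support of $\varphi$. This expression is
zero if $g$ is affine, because $G$ is then affine. We may therefore replace $g$
by $g-g_x$, and \eqref{affine} gives $|D^2G|\le C\rho(\eta)/\eta^2$ at
$(x,\eta\langle x\rangle)$. At the same point $|DG|\le C\langle x\rangle$, since
$g$ has Lipschitz constant $C\langle x\rangle$ on the ball of radius
$\langle x\rangle$ about $x$. The bounds on $D\Psi$ and $D^2\Psi$ follow from the
chain rule, as $|D\langle x\rangle|\le1$,
$|D^2\langle x\rangle|\le C/\langle x\rangle$ and $\rho(\eta)/\eta^2\ge1/3$.
\end{proof}

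\begin{Thm}\label{moments}
Let Assumptions \ref{A1} hold. For $p\ge2$ and $\eta\in(0,1]$ put
$\Lambda=p+\rho(\eta)/\eta^2$. There is $C_1=C_1(d,\kappa,K)$ such that, for all
$k\ge0$ and $\nu\in\A_f^k$,
\begin{equation}\label{up0}
\|(\bar X^\nu)^2\|_{L^p}\le C_1\exp\big(C_1k\rho(\eta)+C_1T\Lambda\big).
\end{equation}
If the volatility has delay $\delta>0$ and $n=\lceil T/\delta\rceil$, then also
\begin{equation}\label{updelay}
\|(\bar X^\nu)^2\|_{L^p}\le C_2\exp\big(C_1k\rho(\eta)\big)\Lambda^n,
\end{equation}
where $C_2=C_2(d,\kappa,K,T,\delta)$.
\end{Thm}
\begin{proof}
Let \eqref{D} hold with $\delta\ge0$. Write $X=X^\nu$, let $N_t$ be the number of
impulses applied in $[0,t]$, and put
\[
w_t=e^{-C_0\rho(\eta)N_t},\qquad S_t=1+\sup_{0\le s\le t}w_s\Psi(X_s),\qquad
H(t)=\|S_t\|_{L^p},
\]
with $S_t=1$ for $t<0$. By \eqref{fixed}, $H(T)<\infty$. Since $w\le1$ is
non-increasing, we have
\[
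w_s\langle X_s\rangle^2+w_s|a(s,X)|^2\le CS_s,\qquad
w_s|b(s,X)|^2\le CS_{s-\delta}.
\]
By Lemma \ref{smooth}, $w\Psi(X)$ does not increase at an impulse. Applying
It\^o's formula between impulses we get
\[
S_t\le C+C\int_0^t\Big(S_s+\frac{\rho(\eta)}{\eta^2}S_{s-\delta}\Big)ds
+\sup_{s\le t}|M_s|,
\]
where $M_t=\int_0^tw_sD\Psi(X_s)b(s,X)dB_s$ satisfies
$[M]_t\le CS_t\int_0^tS_{s-\delta}ds$. Theorem \ref{BDG} and the inequalities of
Cauchy--Schwarz and Minkowski give
\[
\Big\|\sup_{s\le t}|M_s|\Big\|_{L^p}
\le C\Big(pH(t)\int_0^tH(s-\delta)ds\Big)^{1/2}
\le\frac{H(t)}2+Cp\int_0^tH(s-\delta)ds .
\]
Consequently
\[
H(t)\le C+C\int_0^t\big(H(s)+\Lambda H(s-\delta)\big)ds .
\]
For $\delta=0$, Gr\"onwall's lemma gives $H(T)\le Ce^{CT\Lambda}$. For $\delta>0$
it gives
\[
H(i\delta\wedge T)\le Ce^{CT}\Big(1+T\Lambda\sup_{s<(i-1)\delta}H(s)\Big),
\qquad i=1,\dots,n.
\]
The supremum equals one for $i=1$, so $H(T)$ is at most a constant times
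$\Lambda^n$. Both claims follow, since
$(\bar X^\nu)^2\le Ce^{C_0k\rho(\eta)}S_T$.
\end{proof}

\section{Existence theorem}
In this section we construct an optimal control under the following property.
Assumptions \ref{A1} and \ref{A2} are in force.

\begin{Def}
Problem \ref{prob} is \emph{coercive} if, for every $\varepsilon>0$,
\[
\sup_{\nu\in\A_f}
\big\|\big((\bar X^\nu)^q-\varepsilon N^\nu\big)^+\big\|_{L^2}<\infty .
\]
\end{Def}

We need two lemmas on the set $\mathcal G=\{\nu\in\A_f:J(\nu)\ge V-1\}$ of nearly
optimal controls.

\begin{Lem}\label{trunc}
In a coercive problem $V$ is finite and $\sup_{\nu\in\mathcal G}\E N^\nu<\infty$.
Moreover, for each $R<\infty$,
\begin{equation}\label{tr}
\lim_{k\to\infty}\ \sup_{\nu:\,\E N^\nu\le R}
\E\int_0^T\big|f(t,X^\nu_t)-f(t,X^{[\nu]_k}_t)\big|dt=0 .
\end{equation}
In particular there are $\varepsilon_k\to0$ such that
$J([\nu]_k)\ge J(\nu)-\varepsilon_k$ for all $\nu\in\mathcal G$.
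\end{Lem}
\begin{proof}
Coercivity with $\varepsilon=1/(2K^2T)$ gives $J(\nu)\le C-\E N^\nu/(2K)$. The
control without impulses shows that $V>-\infty$, and the first two claims follow.
If $\E N^\nu\le R$, then for every event $E$ and every $\varepsilon>0$,
\[
\E\big[(1+(\bar X^\nu)^q)\chi_E\big]\le\varepsilon R+C_\varepsilon\PP(E)^{1/2},
\]
and the same holds for $[\nu]_k$. The two states agree outside $E=\{N^\nu>k\}$,
which has probability at most $R/k$. This proves \eqref{tr}. The last claim
follows because truncation does not increase the costs.
\end{proof}

For two controls we put
\[
D(\nu,\tilde\nu)=\sum_{i\ge1}2^{-i}\E\big[|\tau_i-\tilde\tau_i|
+|\xi_i-\tilde\xi_i|+\chi_{\{\tilde\tau_i<T=\tau_i\}}\big].
\]

\begin{Lem}\label{perturb}
In a coercive problem, for every $\varepsilon>0$ and $j\ge1$ there are $k\ge j$
and $\gamma>0$ such that $J([\tilde\nu]_k)\ge J(\nu)-\varepsilon$ whenever
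$\nu\in\mathcal G$ and $D(\nu,\tilde\nu)\le\gamma$.
\end{Lem}
\begin{proof}
Fix $k\ge j$ with $\varepsilon_k\le\varepsilon/2$. It is enough to show that
\[
\liminf\big(J([\tilde\nu]_k)-J([\nu]_k)\big)\ge0
\]
along every sequence of pairs with $D(\nu,\tilde\nu)\to0$. We suppress the index
of the sequence and mark the objects that belong to $\tilde\nu$ with a tilde. By
\eqref{fixed} all the variables below have bounded moments of every order, so
convergence to zero in probability implies convergence in every $L^p$.

Let $0\le l\le k$ and suppose that $Z_i-\tilde Z_i\to0$ for $1\le i\le l$. Since
$\Gamma$ is uniformly continuous on compact sets,
$\Delta_i-\tilde\Delta_i\to0$ for these $i$. Write \eqref{state} as
$X^{\nu,l}=x_0+P+I$, where $P$ is the sum of the jumps and $I$ is the sum of the
two integrals. Then
\[
\E\int_0^T|P_t-\tilde P_t|^2dt\le C\sum_{i\le l}
\E\big[|\Delta_i-\tilde\Delta_i|^2+|\Delta_i|^2|\tau_i-\tilde\tau_i|\big]\to0 .
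\]
By \eqref{ilip} and Doob's inequality,
\[
\E\sup_{s\le t}|I_s-\tilde I_s|^2
\le C\,\E\int_0^t\big(|P_s-\tilde P_s|^2+|I_s-\tilde I_s|^2\big)ds ,
\]
so $\E\sup_{s\le T}|I_s-\tilde I_s|^2\to0$ by Gr\"onwall's lemma. We also have
\[
\E|I_{\tau_{l+1}}-I_{\tilde\tau_{l+1}}|^2
\le C\,\E\Big[\sup_t\langle X^{\nu,l}_t\rangle^2\,
|\tau_{l+1}-\tilde\tau_{l+1}|\Big]\to0 .
\]
As $Z_{l+1}=x_0+\sum_{i\le l}\Delta_i+I_{\tau_{l+1}}$, we obtain
$Z_{l+1}-\tilde Z_{l+1}\to0$.

By induction, $Z_i-\tilde Z_i\to0$ for all $i\le k$ and
$X^{\nu,k}-X^{\tilde\nu,k}\to0$ in $L^2(dt\otimes\PP)$. Since $f$ is continuous
and of polynomial growth, the difference of the running rewards tends to zero in
$L^1$. Finally, with $\ell_i=\ell(Z_i,\xi_i,\tau_i)$,
\[
\tilde\ell_i\chi_{\{\tilde\tau_i<T\}}-\ell_i\chi_{\{\tau_i<T\}}
\le|\tilde\ell_i-\ell_i|+\tilde\ell_i\chi_{\{\tilde\tau_i<T=\tau_i\}},
\]
and the right side tends to zero in $L^1$ for $i\le k$.
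\end{proof}

The next proof fixes the impulses one at a time. It uses the pasting of controls
along an event, a device familiar from optimal stopping \cite{EK}.

\begin{Thm}\label{exist}
A coercive problem is solvable.
\end{Thm}
\begin{proof}
There is a continuous map $\pi$ from the Cantor set onto $U$, and
$u\mapsto\min\pi^{-1}(u)$ is a lower semi-continuous, hence Borel, right inverse.
Composing $\Gamma$ and $\ell$ with $\pi$, we may assume that $U\subset[0,1]$ is
the Cantor set. Write $\gap(\nu)=V-J(\nu)$ and $\tau_0^*=0$.

Suppose that $(\tau^*_i,\xi^*_i)$, $1\le i<j$, have been chosen so that the set
$\mathcal B\subset\A_f$ of controls that begin with these pairs satisfies
$\sup_{\mathcal B}J=V$. We will find a $j$th pair that preserves this property.
For $\nu\in\mathcal B$ let $(\tau(\nu),\xi(\nu))$ be its $j$th pair.

\emph{Step 1: two operations.} Let $\nu,\nu'\in\mathcal B$ have finite gaps and
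let $E\in\F_{\tau(\nu)\wedge\tau(\nu')}$. The control $\nu''$ that equals $\nu$ on
$E$ and $\nu'$ on $E^c$ belongs to $\mathcal B$. By uniqueness in \eqref{state},
$F(\nu'')=F(\nu)\chi_E+F(\nu')\chi_{E^c}$. Exchanging $E$ and $E^c$ gives a second
control, and the gaps of these two controls add up to $\gap(\nu)+\gap(\nu')$.
Gaps are non-negative, so
\begin{equation}\label{paste}
\gap(\nu'')\le\gap(\nu)+\gap(\nu').
\end{equation}
Next let $\vartheta\in[\tau^*_{j-1},T]$ be a stopping time and let $\zeta\in U$ be
$\F_\vartheta$-measurable. Form $\nu^{\vartheta,\zeta}$ from $\nu$ by replacing
the $j$th pair by $(\vartheta,\zeta)$ and each later time $\tau_i$ by
$\tau_i\vee\vartheta$. Then
\begin{equation}\label{move}
D(\nu,\nu^{\vartheta,\zeta})\le\E|\vartheta-\tau(\nu)|+\E|\zeta-\xi(\nu)|
+\PP(\vartheta<T=\tau(\nu)).
\end{equation}

\emph{Step 2: the time.} Take $\nu^m\in\mathcal B$ with $\gap(\nu^m)\le2^{-m}$ and
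let $\tau^*=\limsup_m\tau(\nu^m)$, which is a stopping time. Pasting repeatedly
along events of the form $\{\tau(\nu)\ge\tau(\nu')\}$ gives, for $r\ge m$, a
control in $\mathcal B$ with $j$th time $\max_{m\le i\le r}\tau(\nu^i)$ and gap at
most $2^{1-m}$. Choosing $r=r(m)$ large enough, we obtain $\hat\nu^m\in\mathcal B$
such that $\gap(\hat\nu^m)\to0$ and $\tau(\hat\nu^m)\to\tau^*$ in probability.

\emph{Step 3: the impulse.} Choose positive numbers $s_m\downarrow0$ such that
Lemma \ref{perturb} holds with $\varepsilon=2^{-m}$ and $\gamma=2s_m$. Let
$\vartheta_m=(\tau^*+s_m)\wedge T$ and
$\mathcal B_m=\{\nu\in\mathcal B:\tau(\nu)=\vartheta_m\}$. We claim the following.
\begin{itemize}
\item[(a)] There is $\mu^m\in\mathcal B_m$ with $\gap(\mu^m)\le2^{1-m}$.
\item[(b)] For $\nu\in\mathcal B_{m+1}\cap\mathcal G$ there is a control in
$\mathcal B_m$ with $j$th impulse $\xi(\nu)$ and gap at most $\gap(\nu)+2^{-m}$.
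\end{itemize}
Claim (b) follows from \eqref{move} and Lemma \ref{perturb}, since
$0\le\vartheta_m-\vartheta_{m+1}\le s_m$. For (a), take $\nu=\hat\nu^l$ and
$\vartheta=\vartheta_m$, and let $\zeta=\xi(\nu)$ on
$\{\tau(\nu)\le\vartheta_m\}$ and $\zeta=0$ elsewhere. Since
$\PP(\tau(\hat\nu^l)>\vartheta_m)\to0$ as $l\to\infty$, the right side of
\eqref{move} is at most $2s_m$ for large $l$. Lemma \ref{perturb} then gives (a).

Let $3\le m\le r$. Start from $\mu^r$ and, for $i=r-1,\dots,m$, move the current
control to $\mathcal B_i$ by (b) and paste it with $\mu^i$ so as to keep the
larger $j$th impulse. By \eqref{paste}, stage $i$ adds at most $3\cdot2^{-i}$ to
the gap, so all these controls stay in $\mathcal G$. We arrive at
$\mu^{m,r}\in\mathcal B_m$ with
\[
\xi(\mu^{m,r})=\max_{m\le i\le r}\xi(\mu^i),\qquad
\gap(\mu^{m,r})\le6\cdot2^{-m}.
\]
The variable $\xi^*=\limsup_m\xi(\mu^m)$ takes values in $U$ and is measurable
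with respect to $\bigcap_m\F_{\vartheta_m}=\F_{\tau^*}$. Choose $r=r(m)$ such that
$\xi(\mu^{m,r})\to\xi^*$ in probability. Since $\PP(\tau^*<T=\vartheta_m)\to0$,
the right side of \eqref{move} tends to zero for $\nu=\mu^{m,r}$ and
$(\vartheta,\zeta)=(\tau^*,\xi^*)$. By Lemma \ref{perturb}, the pair
$(\tau_j^*,\xi_j^*)=(\tau^*,\xi^*)$ has the required property.

\emph{Step 4: the limit.} Let $\nu^*=(\tau^*_i,\xi^*_i)_{i\ge1}$. For every $k$
there are controls with arbitrarily small gap whose first $k$ pairs are those of
$\nu^*$. Lemma \ref{trunc} therefore gives $\E[N^{\nu^*}\wedge k]\le C$ and
$J([\nu^*]_k)\ge V-\varepsilon_k$. Hence $\E N^{\nu^*}<\infty$. By \eqref{tr} and
monotone convergence of the costs, $J(\nu^*)=\lim_kJ([\nu^*]_k)=V$.
\end{proof}

\section{Characterisation of the admissible norms}
Our lower bounds come from the following Markovian \emph{test problem}, in which
$\sigma>0$, $x_0\in\Sph$ and $U\subset\Sph$:
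\begin{equation}\label{test}
dX_t=\sigma|X_t|dB_t,\qquad\Gamma(x,u)=\|x\|u,\qquad f(t,x)=\|x\|^q,\qquad\ell=1 .
\end{equation}
It satisfies Assumptions \ref{A1} and \ref{A2} with $K=1\vee\sigma\sqrt d$. Its
impulses preserve the norm and are $1$-Lipschitz in $x$. If $q=1$ and $U$ is a
single point, the problem is non-expansive. We can now state the main result.

\begin{Thm}\label{main}
Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge2$.

(i) The bound $\sup_{\nu\in\A_f}\E[(\bar X^\nu)^p]<\infty$ holds for all $p\ge1$
and all data satisfying Assumptions \ref{A1} if and only if $\rho(t)=O(t^2)$.

(ii) Under Assumptions \ref{A1} and \ref{A2}, Problem \ref{prob} is solvable if
$qC_1LT<1$. The test problem with $U=\Sph$ has $V=\infty$ if
$\sigma^2LT>32\kappa^4$. In particular, all problems are solvable if and only if
$\rho(t)=o(t^2\log(1/t))$.

(iii) Let $V_u$ be the value of the non-expansive test problem with $q=1$ and
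$U=\{u\}$. If $\sigma^2LT>32\kappa^4$, then $\sup_{u\in\Sph}V_u=\infty$. If
$\sigma^2L_uT>32\kappa^4$, then $V_u=\infty$.

(iv) If $\rho(t)$ is not $o(t^2\log^2(1/t))$, then some non-expansive problem has
$V=\infty$.
\end{Thm}

The proof uses two lemmas that measure how much the noise adds to the norm. We
write $\mathcal N$ for a standard Gaussian vector in $\R^d$.

\begin{Lem}\label{gauss}
For $u\in\Sph$ and $v\ge0$ we have $\E\|u+v\mathcal N\|\ge1+\rho_u(v/(2\kappa))$.
\end{Lem}
\begin{proof}
Let $y\in\Sph$. Given the sign of $\mathcal N\cdot y$, the conditional mean of
$\mathcal N$ is $\pm\lambda y$, where
$\lambda=\sqrt{2/\pi}/|y|\ge1/(2\kappa)$. By Jensen's inequality,
\[
\E\|u+v\mathcal N\|\ge\tfrac12\big(\|u+v\lambda y\|+\|u-v\lambda y\|\big).
\]
The right side is even and convex in $\lambda$, so we may lower $\lambda$ to
$1/(2\kappa)$. It remains to maximise over $y$.
\end{proof}

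\begin{Lem}\label{step}
Put $A=\sigma^2T/(8\kappa^4)$. For small $t>0$ let $k=\lfloor A/t^2\rfloor$ and
$h=T/(2k)$. Let $X$ solve the equation in \eqref{test} without impulses, starting
from $u\in\Sph$, and let $\mu=\E\|X_h\|$. Then $\mu\ge1$, and there are $c,t_0>0$,
independent of $u$, such that
\[
\mu^k\ge c\exp\Big(\frac{A\rho_u(t)}{2t^2}\Big)\qquad\text{for }t\le t_0 .
\]
\end{Lem}
\begin{proof}
Since $X$ is a martingale, $\mu\ge1$. We have $X_h=u+\sigma|u|B_h+Q$, where
$Q=\sigma\int_0^h(|X_s|-|u|)dB_s$ satisfies
\[
\E|Q|^2\le d\sigma^2\int_0^h\E|X_s-u|^2ds\le Ch^2 .
\]
Moreover $\sigma|u|\sqrt h/(2\kappa)\ge\sqrt{A/k}\ge t$. Lemma \ref{gauss} thus
gives
\[
\mu\ge1+\rho_u(t)-Ch\ge(1+\rho_u(t))(1-Ch).
\]
For small $t$ we have $1+\rho_u(t)\ge e^{\rho_u(t)/2}$ and $(1-Ch)^k\ge e^{-CT}$.
The claim follows, since $k\ge A/t^2-1$ and $\rho_u(t)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
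\emph{Sufficiency in (i) and (ii).} For $k\ge T$ we take $\eta=\sqrt{T/k}$ in
\eqref{up0} and obtain
\begin{equation}\label{upk}
\sup_{\nu\in\A_f^k}\|(\bar X^\nu)^2\|_{L^p}
\le C_1e^{C_1Tp}\exp\big(2C_1k\rho(\sqrt{T/k})\big).
\end{equation}
If $\rho(t)=O(t^2)$, the right side is bounded in $k$. Fatou's lemma along the
truncations then gives the bound in (i).

For (ii), fix $\nu\in\A_f$ and $\varepsilon>0$, and put
$W_k=(\bar X^{[\nu]_k})^q$. Since $(\bar X^\nu)^q=W_k$ on $\{N^\nu=k\}$, any
exponents $p_k\ge2$ give
\begin{equation}\label{sum}
\begin{aligned}
\big\|\big((\bar X^\nu)^q-\varepsilon N^\nu\big)^+\big\|_{L^2}^2
&\le\sum_{k\ge0}\E\big[W_k^2\chi_{\{W_k>\varepsilon k\}}\big]\\
&\le\E W_0^2+\sum_{k\ge1}(\varepsilon k)^2
\Big(\frac{\|W_k\|_{L^{p_k}}}{\varepsilon k}\Big)^{p_k}.
\end{aligned}
\end{equation}
By Theorem \ref{moments}, each term is bounded uniformly in $\nu$. Suppose that
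$qC_1LT<1$. Since $k\rho(\sqrt{T/k})\le\frac12(LT+o(1))\log k$, the estimate
\eqref{upk} with $p=4q$ gives $\|W_k\|_{L^8}\le C\sqrt k$ for large $k$. With
$p_k=8$ the terms in \eqref{sum} are $O(k^{-2})$, uniformly in $\nu$. The problem
is thus coercive, and Theorem \ref{exist} shows that it is solvable.

\emph{Necessity in (i) and (ii), and proof of (iii).} With $t,k,h,u$ as in
Lemma \ref{step}, let $\nu$ apply the impulse $u$ at the times
$0,h,\dots,(k-1)h$. The solution started from $ru$, $r\ge0$, is $r$ times the
solution started from $u$. Hence $\E\|X^\nu_{T/2}\|=\mu^k$. The state is a
martingale after $T/2$ and $\mu\ge1$, so Jensen's inequality gives
\begin{equation}\label{low}
\E\bar X^\nu\ge c\exp\Big(\frac{A\rho_u(t)}{2t^2}\Big),\qquad
J(\nu)\ge\frac{cT}2\exp\Big(\frac{A\rho_u(t)}{2t^2}\Big)-\frac A{t^2}.
\end{equation}
Choose $u=u(t)$ with $\rho_u(t)=\rho(t)$. The first estimate is unbounded unless
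$\rho(t)=O(t^2)$, which completes (i). The condition $\sigma^2LT>32\kappa^4$ means
that $AL>4$. It implies that, for some $\beta>2$ and along a sequence
$t\downarrow0$,
\[
J(\nu)\ge ct^{-\beta}-At^{-2}\to\infty .
\]
This completes (ii) and proves the first part of (iii). For the second part we
keep $u$ fixed.

\emph{Proof of (iv).} Suppose that $\rho(t)\ge\varepsilon t^2\log^2(1/t)$ along a
sequence $t\downarrow0$. Take $\sigma$ so large that
$A\varepsilon/2>8/(\sigma^2T)$. We use \eqref{test} with $q=1$, but with the
single impulse map $\Gamma(x)=\phi(\|x\|)$. Here $\phi:[0,\infty)\to\R^d$ will be
$1$-Lipschitz for $\|\cdot\|$ with $\phi(0)=0$. Every such problem satisfies
\eqref{key} and is non-expansive.

Assume that $\phi$ has been defined on $[0,R]$ with $\phi(R)=0$, starting from
$R=0$, and let $M>0$. For $t$ in the sequence choose $u$ with
$\rho_u(t)=\rho(t)$, and provisionally set $\phi(r)=(r-R)u$ for $r\ge R$. With
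$k,h,\mu$ as in Lemma \ref{step}, let $\nu$ apply the impulse at the times
$t_i=T/4+ih$, $0\le i<k$. Put $r_i=\|X^\nu_{t_i-}\|$ for $0\le i\le k$. Then
\[
\E[r_{i+1}\mid\F_{t_i}]\ge\mu(r_i-R),
\]
with equality if $r_i\ge R$, and trivially otherwise. As $\mu\ge1$, iteration
gives $\E[r_k\mid\F_{T/4}]\ge\mu^k(r_0-kR)$. Since $r_k\ge0$, we find
\[
J(\nu)\ge\frac T4\,\mu^k\,\PP(r_0\ge kR+1)-k .
\]
Before the first impulse, It\^o's formula shows that $\log|X|$ is a Brownian
motion with variance parameter $\sigma^2$ and drift $(d-2)\sigma^2/2\ge0$. As
$\log k\sim2\log(1/t)$,
\[
\PP(r_0\ge kR+1)\ge\exp\Big(-\frac{8+o(1)}{\sigma^2T}\log^2(1/t)\Big).
\]
By Lemma \ref{step} and the choice of $\sigma$, we can fix $t$ with $J(\nu)>M$.
By monotone convergence there is $R'\ge R+1$ such that
\[
\E\Big[\chi_{\{\bar X^\nu\le R'\}}\int_0^T\|X^\nu_s\|ds\Big]-k>M .
\]
Changing $\phi$ beyond $R'$ does not change the state on $\{\bar X^\nu\le R'\}$,
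so it leaves $J(\nu)>M$. We keep $\phi$ on $[0,R']$ and let it return linearly to
zero on $[R',2R'-R]$. Repeating the construction for $M=1,2,\dots$ defines $\phi$
on $[0,\infty)$ and gives $V=\infty$.
\end{proof}

\begin{Rem}
Take $T=A=1$ and $U=\Sph$ in the test problem. By \eqref{upk} and \eqref{low},
for large $k$,
\[
c\exp\big(\tfrac12k\rho(k^{-1/2})\big)\le\sup_{\nu\in\A_f^k}\E\bar X^\nu
\le C\exp\big(Ck\rho(k^{-1/2})\big).
\]
Up to the constants, neither path dependence nor random impulse times give faster
growth than equally spaced impulses in this Markovian model.
\end{Rem}

\begin{Rem}\label{open}
If $L=0$, the proof bounds $V$ in terms of the norm, $K$, $q$ and $T$ alone. By
(iii), $L=0$ is therefore also the exact condition for such a bound within the
non-expansive class. For each individual non-expansive problem to be solvable,
$L=0$ is sufficient, and it is necessary that all $L_u$ vanish and that
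$\rho(t)=o(t^2\log^2(1/t))$. We do not know whether these two necessary conditions
together are sufficient.
\end{Rem}

\section{Applications to SDDEs, the $r$-norms and a borderline example}
\subsection{SDDEs}
The main application in \cite{JP} is to stochastic delay differential equations
(SDDEs), with coefficients of the form $a(t,X_t,X_{t-\delta})$ and
$b(t,X_t,X_{t-\delta})$. If the growth of $b$ comes from the delayed argument
only, then \eqref{D} holds. A gain in norm now takes time $\delta$ to raise the
volatility, and rougher norms become admissible.

\begin{Thm}\label{delay}
Fix $T,\delta>0$ and $q\ge1$, and put $n=\lceil T/\delta\rceil$ and
$\alpha=2nq/(nq+2)$. All problems that satisfy Assumptions \ref{A1} and \ref{A2}
and have volatility with delay $\delta$ are solvable if and only if
$\rho(t)=o(t^\alpha)$.

If the condition fails, then $V=\infty$ for large $\sigma$ in the test problem
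with $U=\Sph$ and with the dynamics replaced by
\begin{equation}\label{sdde}
dX_s=\sigma|X_{s-\delta}|dB_s,\qquad X_s=x_0\ \text{ for }s<0 .
\end{equation}
If $\rho_u(t)$ is not $o(t^\alpha)$ for some $u\in\Sph$, one can take $U=\{u\}$.
\end{Thm}
\begin{proof}
Both directions use the identity
\begin{equation}\label{id}
(kt^2)^{-nq/2}=k\,(kt^\alpha)^{-(nq+2)/2}.
\end{equation}
Suppose first that $\rho(t)=o(t^\alpha)$. For $k\ge3$ there is $\eta_k\in(0,1]$
with $\rho(\eta_k)=1/k$, and $\eta_k\to0$ by Theorem \ref{LT}. Hence
$k\eta_k^\alpha\to\infty$. Let $W_k$ be as in \eqref{sum} and let $p_k=4\log k$ for
$k\ge3$. By \eqref{updelay} with $p=qp_k/2$ and $\eta=\eta_k$, and by \eqref{id},
\[
\|W_k\|_{L^{p_k}}\le C\Big(\log k+\frac1{k\eta_k^2}\Big)^{nq/2}=o(k),
\]
uniformly in $\nu$. For large $k$ the $k$th term in \eqref{sum} is thus at most
$(\varepsilon k)^2e^{-p_k}=\varepsilon^2k^{-2}$. The problem is coercive, and
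Theorem \ref{exist} applies.

For the converse, consider \eqref{sdde}. Let $t\in(0,1]$ and $u\in\Sph$ satisfy
$\rho_u(t)\ge\varepsilon t^\alpha$ for some $\varepsilon>0$. Put
\[
k=\lceil1/\rho_u(t)\rceil,\qquad\theta=\frac{T-(n-1)\delta}{n+1},\qquad
h=\frac\theta k,\qquad s_i=i(\delta+\theta).
\]
Let $\nu$ apply the impulse $u$ at the $nk$ times $s_i+lh$, where $0\le i<n$ and
$0\le l<k$, and write $X=X^\nu$. Impulses preserve the norm, so $\|X\|$ is a
continuous submartingale and $m(s)=\E\|X_s\|$ is non-decreasing. The numbers
$M_i=m(s_i-\delta)$ satisfy
\[
M_0=1,\qquad M_{i+1}=m(s_i+\theta),\qquad M_n=m(T-\theta).
\]

Let $s=s_i+lh$ be an impulse time. Since $h\le\delta$, the variable
\[
v=\sigma\Big(\int_s^{s+h}|X_{r-\delta}|^2dr\Big)^{1/2}
\]
is $\F_s$-measurable. Given $\F_s$, the state $X_{(s+h)-}$ has the law of
$\|X_s\|u+v\mathcal N$. The Cauchy--Schwarz inequality gives
$\E v\ge\sigma\sqrt h\,M_i/\kappa$. As $(r,v)\mapsto\E\|ru+v\mathcal N\|$ is
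convex, Jensen's inequality and Lemma \ref{gauss} yield
\[
m(s+h)\ge m(s)+m(s)\,\rho_u\Big(\frac{tR_i}{m(s)}\Big),\qquad
\text{where }R_i=\frac{\sigma\sqrt h}{2\kappa^2t}M_i .
\]
As long as $m(s)\le R_i$, convexity of $\rho_u$ and $\rho_u(0)=0$ show that the
increment is at least $R_i\rho_u(t)\ge R_i/k$. After $k$ steps we therefore have
$M_{i+1}\ge R_i$. It follows that
\[
M_n\ge\Big(\frac{\sigma^2\theta}{4\kappa^4kt^2}\Big)^{n/2}.
\]
Since $kt^\alpha\le2/\varepsilon$, Jensen's inequality and \eqref{id} give
\[
J(\nu)\ge\theta M_n^q-nk\ge k\Big[\theta
\Big(\frac{\sigma^2\theta}{4\kappa^4}\Big)^{nq/2}
\Big(\frac\varepsilon2\Big)^{(nq+2)/2}-n\Big].
\]
The bracket does not depend on $t$ or $u$ and is positive for large $\sigma$. If
$\rho(t)$ is not $o(t^\alpha)$, we can let $t\downarrow0$ with $\varepsilon$
fixed. Then $k\ge1/t\to\infty$ and so $V=\infty$. Under the last hypothesis of the
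theorem $u$ can be kept fixed.
\end{proof}

\subsection{The $r$-norms}
For these norms one direction is worst at all scales, so the answer is complete
within the non-expansive class as well.

\begin{Cor}
Let $\|\cdot\|$ be the $r$-norm on $\R^d$, where $d\ge2$ and $1\le r\le\infty$.

(i) All non-expansive problems are solvable if and only if $2\le r<\infty$. For
the other $r$, a non-expansive test problem has $V=\infty$ for all $\sigma,T>0$.

(ii) Fix $T,\delta>0$ and let $n=\lceil T/\delta\rceil$. For $r<\infty$, all
non-expansive problems whose volatility has delay $\delta$ are solvable if and
only if $r>2n/(n+2)$. For $r=\infty$ this holds if and only if $T\le\delta$.
\end{Cor}
\begin{proof}
For $r<2$, the vectors $u=(1,0,\dots,0)$ and $y=(0,1,0,\dots,0)$ give
$\rho_u(t)\ge(1+t^r)^{1/r}-1$. For $r=\infty$, the vectors $u=(1,1,0,\dots,0)$ and
$y=(1,-1,0,\dots,0)$ give $\rho_u(t)=\rho(t)=t$. Combine these facts with
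Theorems \ref{LT}, \ref{main} and \ref{delay}, with $q=1$.
\end{proof}

For example, in the $3/2$-norm all non-expansive problems whose volatility has
delay $\delta$ are solvable on horizons $T\le5\delta$. On every longer horizon one
of them has infinite value.

\subsection{A borderline example}
We finish by showing that all the cases in Theorem \ref{main} occur among $C^1$
norms on $\R^2$ that are arbitrarily close to the Euclidean one.

Fix $\beta>0$. Let $\psi\ge0$ be even, compactly supported, smooth away from zero
and equal to $s^2\log^\beta(1/|s|)$ near zero. Then $\psi$ is $C^1$ and
$\psi''(s)\sim2\log^\beta(1/|s|)$ as $s\to0$, so $\psi''$ is bounded below. For
small $\varepsilon>0$ the function $\Phi(s)=\sqrt{1+s^2}+\varepsilon\psi(s)$ is
therefore convex. Define
\[
\|x\|=|x_1|\Phi(x_2/x_1)\quad(x_1\ne0),\qquad\|(0,x_2)\|=|x_2|.
\]
This function is even and homogeneous, and it equals $|x|$ in a cone around the
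$x_2$-axis. Away from the origin it is positive, $C^1$ and locally convex, so it
is a norm.

The derivative $\Phi'$ has modulus of continuity $O(t\log^\beta(1/t))$, and so
does the gradient of the norm near $\Sph$. With $u=(1,0)$ and $y=(0,1)$ we get,
for small $t$,
\[
\varepsilon t^2\log^\beta(1/t)\le\Phi(t)-1\le\rho_u(t)\le\rho(t)
\le Ct^2\log^\beta(1/t).
\]
Consider the non-expansive test problem with $U=\{u\}$ and any fixed $\sigma>0$.
By Theorem \ref{main} and its proof, there are three cases.
\begin{itemize}
\item If $\beta<1$, it is solvable on every horizon, although its expected
running reward is unbounded over the controls.
\item If $\beta=1$, it is solvable for small $T$ and has infinite value for large
$T$.
\item If $\beta>1$, it has infinite value on every horizon.
\end{itemize}
The middle case shows that the condition $\rho(t)=o(t^2\log(1/t))$ cannot be
relaxed to $\rho(t)=O(t^2\log(1/t))$, even for non-expansive problems.

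\end{document}
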